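# Consistency of Trained Recurrent Neural Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single-layer ReLU recurrent neural networks (RNNs) obtained by maximum-likelihood training on a finite corpus. Probabilistic grammars trained in this way always define probability distributions on finite strings. We show that trained RNNs need not. Already with one neuron, every global optimum can lose almost all of its mass to infinite strings, which answers a question of Chen et al. (2018). In general, the consistency of a trained RNN is undecidable. From any Turing machine we compute, in polynomial time, a corpus of strings of length at most three such that every near-optimal RNN of a given size simulates the machine and is consistent exactly when the machine halts. Training fixes weights only approximately, so we also prove a threshold theorem: RNNs simulate Turing machines with polynomial slowdown under arbitrary fixed errors in all weights, with a tolerance independent of the machine.

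## 1 Introduction

An RNN language model predicts one token at a time until it predicts an end marker. It is *consistent* if this happens with probability 1. An inconsistent model can fail to terminate when sampled, and its string weights are not normalized.

Chen et al. (2018) showed that consistency is undecidable for single-layer ReLU RNNs, as are equivalence, minimization and the highest-weighted string problem. Marzouk and de la Higuera (2020) extended this to comparisons with automata. These proofs use the Turing machine simulation of Siegelmann and Sontag (1995), whose weights are set by hand and must be exact. On the positive side, models with bounded hidden states are always consistent (Welleck et al., 2020; Du et al., 2023).

The RNNs that we use are trained, and for older models training removes the problem. A probabilistic context-free grammar can be inconsistent, but a maximum-likelihood grammar cannot (Chi and Geman, 1998; Nederhof and Satta, 2006). Chen et al. gave a two-layer RNN that is inconsistent although its training gradient vanishes. They asked whether a single-layer RNN trained to a local optimum can be inconsistent. One might still hope that global optima are consistent, or at least that trained networks are simple enough to analyze.

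We address three questions.

- **Consistency after training:** Is a globally optimal RNN consistent? No. It can give arbitrarily little mass to finite strings (Theorem 3).
- **Imprecise weights:** Does undecidability depend on exact weights? No. A constant number of correct bits per transition weight suffices (Theorem 4).
- **Undecidability after training:** Can we decide whether training yields a consistent RNN? No, even if all near-optimal RNNs give the same answer (Theorem 6).

The last is our main result, and its proof uses the second.

## 2 Definitions and notations

We use the model of Chen et al. (2018), but allow real weights so that optima can be attained. Let $\Sigma$ be an alphabet and $\mathsf{eos}\notin\Sigma$ the end marker. We write $\sigma\langle\cdot\rangle$ for the componentwise ReLU, $e_j$ for a unit vector, and $\mathbf 1$ for the all-ones vector.

**Definition 1.** An *RNN* $R$ with $N$ neurons has an initial vector $h_{-1}$, a transition matrix $W$, a bias vector $W'_a$ for each $a\in\Sigma\cup\{\mathsf{eos}\}$, a prediction matrix $E$ and a prediction bias $E'$. On input $s=s_1\cdots s_n$, with $s_0=s_{n+1}=\mathsf{eos}$, it computes
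$$h_t=\sigma\langle Wh_{t-1}+W'_{s_t}\rangle,\qquad R(s)=\prod_{t=0}^n \operatorname{softmax}\langle Eh_t+E'\rangle(s_{t+1}).$$
The entries of $Eh_t+E'$ are the *logits*. The *mass* of $R$ is $\sum_sR(s)$, and $R$ is *consistent* if its mass is 1.

Every RNN defines a probability distribution on finite and infinite strings. This distribution is unchanged if we permute the neurons, rescale a neuron by a positive factor, or subtract one logit from all logits. The parameters $h_{-1}$ and $W'_{\mathsf{eos}}$ matter only through $h_0$, which we call the *initial state*.

**Definition 2.** A *corpus* $D$ is a finite multiset of strings. An $N$-neuron RNN is *optimal* for $D$ if it maximizes $\sum_{s\in D}\ln R(s)$ among all $N$-neuron RNNs. It is *near-optimal* if this sum is within 1 of the supremum.

Near-optimal RNNs with rational weights always exist. If $f$ gives the relative frequencies in $D$, then training minimizes the *loss* $\mathrm{KL}(f\|R)$.

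We will use one standard fact. If an event has probability $p$ under $f$ and $p'$ under $R$, then $\mathrm{KL}\ge p\,(p'/p-1-\ln(p'/p))$. Hence, when $\mathrm{KL}/p$ is small,
$$p'/p=1+O\big(\sqrt{\mathrm{KL}/p}\big).\tag{1}$$

## 3 Consistency after training

We first show that the guarantee for grammars fails for the smallest RNNs. In our corpus, a letter becomes more likely once it has occurred. The trained neuron extrapolates this trend and repeats the letter forever.

**Theorem 3.** *For every $\eta>0$ there is a corpus over three letters for which optimal one-neuron RNNs exist and all of them have mass below $\eta$.*

*Proof.* We take $\rho$ small and then $K$ large. Terms $o(1)$ tend to 0 with $\rho$.

*The corpus.* Consider a reference RNN with initial state 0. It maps $h$ to $2h+1$ on the letter $a$, and to $\sigma\langle 2h-10\rangle$ on $b$ and $c$. Its odds for $a$, $c$ and $\mathsf{eos}$ against $b$ are $\rho e^h$, $e^{-h}$ and $1/K$.

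An *episode* is a string $r$, $ar$ or $aarr'$ with $r,r'\in\{b,c\}$. If we ignore $\mathsf{eos}$, each episode has probability $\Omega(\rho^2)$, and together they have probability $1-O(\rho^3)$. Let $P$ be a rational distribution on episodes within a factor $1+O(\rho^3)$ of these probabilities. The corpus has exactly the frequencies of the following process: draw $K$ independent episodes from $P$, and append one more $a$ with probability $1/K$.

By the chain rule, the loss of any RNN is
$$\mathbb E\Big[\sum_{k<K}d(h^k)+d_{\rm end}(h^K)\Big].$$
Here $h^k$ is its state after $k$ episodes, and $d,d_{\rm end}\ge0$ are the divergences for one episode and for the ending. The reference RNN has loss $O(\rho^3K)$. Consider any one-neuron RNN that is at least as good.

*Its weights.* By averaging, from some state the divergence over the next two episodes is $O(\rho^3)$. Let $y$ be the log-odds of $b$ against $c$, an affine function of the state. By (1), starting from that state, $y$ is $0,1,3$ after the empty string, $a$ and $aa$, and it is $0$ after $r$ and after $aar$, all up to $o(1)$.

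Rescale the neuron so that $y=\pm h+\beta$. Since $\sigma$ is 1-Lipschitz, $|W|\ge2-o(1)$. The letter $r$ sends two distant states to nearly the same state, so one of the two results is clipped to 0. Thus $\beta=o(1)$ and the sign is $+$. It follows that
$$W=2+o(1),\qquad z:=W'_a=1+o(1),\qquad W'_b,\,W'_c\le-6+o(1).$$
By (1) again, the odds of $a$ against $b$ are $\rho e^{(1+o(1))h+o(1)}$.

From a state $h\le1/10$, every episode therefore stays below 4 and ends in state 0. For $h>1/10$ the odds of $b$ against $c$ are wrong by a constant factor, so $d(h)=\Omega(1)$.

*Its initial state.* In expectation only $O(\rho^3K)$ episodes start above $1/10$. So with probability at least $1/2$ we have $h^k=0$ for all $k\ge K/2$. Hence $d(0)=O(\rho^3)$ and $d_{\rm end}(0)=O(\rho^3K)$.

If the initial state exceeds $1/10$, replacing it by 0 lowers the loss. Indeed, consider a string whose first $j\ge1$ episodes, and no others, start above $1/10$. The terms that change sum to $\Omega(j)$ before the replacement and to $O(\rho^3j)$ after it. This includes the case $j=K$.

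So we need only consider initial states up to $1/10$. For these, raising a bias from below $-10$ to $-10$ does not change the loss. The logit of $\mathsf{eos}$ has bounded coefficients, because both $\mathsf{eos}$ and $b$ occur in the corpus at the states 0 and $z$. We thus minimize over a compact set, and an optimum exists.

*Its mass.* At an optimum, the derivatives with respect to the two coefficients of that logit vanish. Summing over the $O(K)$ steps of a string, this says
$$\mathbb E\sum_t\Pr(\mathsf{eos}\mid h_t)=1,\qquad \mathbb E\sum_t h_t\Pr(\mathsf{eos}\mid h_t)=z/K.$$
The state 0 is visited at least $K$ times, and the state $z$ is visited $\Omega(\rho K)$ times in expectation. So the odds of $\mathsf{eos}$ against $b$ are $O(1/K)$ at 0 and $O(1/(\rho K^2))$ at $z$.

Suppose these odds were nondecreasing in $h$. Then the states up to $z$ would contribute $O(1/(\rho K))$ to the first sum, and the larger states at most $1/K$, which is impossible. Hence the odds are $O(1/K)$ at every state.

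From any state, a possibly empty run of $a$'s therefore ends in $\mathsf{eos}$ with probability $O(1/K)$. After $n$ letters $a$ the state is at least $n/2$, so the run never ends with probability at least some $p(\rho)>0$. The mass is thus $O(1/(Kp(\rho)))$, which tends to 0 as $K$ grows. ∎

## 4 Imprecise weights

To prove undecidability for trained RNNs, we need a simulation that works on a whole neighborhood of weights. The classical one does not. It pushes by dividing by 4 and pops by multiplying by 4, and any mismatch destroys the deep part of the stack.

For comparison, noise that changes at every step reduces bounded analog systems to finite automata (Maass and Orponen, 1998). Graça et al. (2008) tolerate bounded additive errors on an unbounded state space, but a weight error grows with the state. Moore (1998) conjectured that universal computation in finite dimension is never stable under perturbation; see also Cotler and Rezchikov (2024). Bates (2026) asks how much weight perturbation a neural simulation can tolerate.

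**Theorem 4.** *There are constants $0<\varepsilon<1/4$ and $C$ with the following property. Given a Turing machine $M$ and $N\ge C|M|$, we can compute, in time polynomial in $N$, an $N\times N$ integer matrix $W^\circ$ with entries in $[-C,C]$. It has designated neurons $\mathsf{start}$ and $\mathsf{halt}$, and at least two designated idle neurons.*

*Let $W$ be any real matrix whose entries are within $\varepsilon$ of those of $W^\circ$. Let $c\ge C$, and let $b_0,b_1,\dots$ be any vectors with entries in $[-1,1]$. Put $h_{-1}=c\,e_{\mathsf{start}}$ and $h_t=\sigma\langle Wh_{t-1}+b_t\rangle$. Then:*

1. *For all $t\ge0$ we have $\|h_t\|_1\ge2^tc$, and $\mathsf{start}$ and the idle neurons are 0.*
2. *If $M$ does not halt on empty input, then $h_t(\mathsf{halt})=0$ for all $t$.*
3. *If $M$ halts after $T$ steps, there is a time $T'\le C(|M|+T)^C$, depending only on $M$, such that $\mathsf{halt}$ is 0 before $T'$ and is the only nonzero neuron from $T'$ on.*

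*Proof sketch.* The network runs a program on two stacks, and each step applies a slightly wrong $4\times4$ matrix. The program contains an interpreter for itself, written so that errors cancel to first order. Three nested levels of interpretation turn an error $\delta$ into $O(\delta^2)$ at a constant cost in time. As the computation needs more precision, it moves into further levels. The full proof is in the appendix. ∎

Several ideas in this proof come from elsewhere. Cancelling unknown errors by averaging over changes of frame is dynamical decoupling (Viola et al., 1999). Recursive versions were given by Khodjasteh et al. (2010) and Bouland and Giurgica-Tiron (2021). In those works a reliable external controller supplies the correcting sequence. Our network must generate the sequence in its own faulty memory, and for this we use self-simulation in the manner of Gács (2001).

Since $\sigma$ commutes with positive scaling, Theorem 4 also allows disturbances $b_t$ of size $B$ if $c\ge CB$.

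**Corollary 5.** *From $M$ we can compute an RNN over $\{a\}$ such that every RNN within $\varepsilon$ of it in all parameters behaves as follows. If $M$ halts, it is consistent and some string has weight above $0.99$. Otherwise its mass is below $0.01$.*

*Proof.* Take $W^\circ$, zero biases and $h_{-1}=c\,e_{\mathsf{start}}$. Give $a$ the logit 0 and $\mathsf{eos}$ the logit $h(\mathsf{halt})-\sum_{j\ne\mathsf{halt}}h(j)$. Errors in the biases and in $h_{-1}$ are disturbances of size $O(N)$, so Theorem 4 applies when $c$ is a large multiple of $N$. The log-odds of $\mathsf{eos}$ then have absolute value at least $(2^tc-1)/2$. They are negative until $\mathsf{halt}$ becomes active, and positive afterwards. ∎

So consistency and the highest-weighted string problem remain undecidable under the promise that no $\varepsilon$-perturbation changes the answer.

## 5 Undecidability after training

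For grammars the answer to the following problem is always "yes".

**Consistency after training:** Given a corpus $D$ and a number $N$, return "yes" if the optimal $N$-neuron RNNs for $D$ are consistent, and "no" otherwise.

**Theorem 6.** *Given a Turing machine $M$ and $N\ge C|M|$, we can compute in time polynomial in $N$ a corpus $D$ of strings of length at most 3, over $3N+5$ letters, such that:*

1. *An optimal $N$-neuron RNN for $D$ exists.*
2. *If $M$ halts on empty input, every near-optimal $N$-neuron RNN is consistent.*
3. *Otherwise, every near-optimal $N$-neuron RNN is inconsistent.*

*In particular, consistency after training is undecidable.*

*Proof.* We build a teacher RNN whose first three predictions reveal all of its weights. We then show that training recovers these weights closely enough for Theorem 4.

*The teacher.* Let $n_0,n_1$ be idle neurons. Obtain $W$ from $W^\circ$ as follows:

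- Multiply the column of $\mathsf{start}$ by $6C$, where we take $C$ to be an integer.
- Replace the column of $n_1$ by $\mathbf 1$ and the column of $n_0$ by $\mathbf 1+e_{n_1}$.
- Add $\varepsilon/2$ to every diagonal entry except that of $n_1$.

Every row $W_j$ has entry 1 in column $n_1$, and any two rows differ by at least $\varepsilon/2$ in some entry.

Let the constant $B\ge2$ be at least twice the absolute value of every entry of $W$. Let $A$ be a large constant times $N^2$. The letters are the following vectors:

- the *probes* $0,e_1,\dots,e_N$;
- the *patterns* $[S]$, equal to $B$ on $S$ and to $-B$ elsewhere, where $S$ is empty, a singleton, the complement of a singleton, or the set of all neurons;
- the letters $2Be_{n_1}$ and $\mathsf{go}=(A/2)e_{\mathsf{start}}$.

A letter $a$ has bias $a-A\mathbf 1$, and the initial state is $Ae_{n_0}$. Write $h(x)$ for the state after the prefix $x$. Then
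$$h(a)=Ae_{n_1}+x_a,\qquad h(aa')=\sigma\langle Wx_a+a'\rangle,$$
where $x_a=a$ if $a\ge0$, and $x_a$ has entries $O(1)$ unless $a=\mathsf{go}$. For a probe $a$, the state $h(a[S])$ therefore has the entry $W_ja+B\ge1$ at each $j\in S$ and is 0 elsewhere.

The letter $e_j$ has logit $\mu h(j)$, the other letters have logit 0, and $\mathsf{eos}$ has logit
$$\ln(1/\rho)+\mu\Big(2h(\mathsf{halt})-\sum_{j\ne\mathsf{halt}}h(j)\Big).$$
We choose $\mu=N^{-O(1)}$ so that all terms containing $\mu$ lie in $[-1,1]$ on prefixes of length at most 3.

Below, $\approx$ means equality up to $N^{O(1)}\sqrt\rho$, with exponents independent of $\rho$. We take $\rho=N^{-C'}$ for a large constant $C'$, which makes these errors smaller than any required inverse polynomial.

*The corpus.* The teacher $R$ gives each string of length at most 3 weight $\Omega(\rho^3)$. All other outcomes together have probability $O(\kappa)$, where $\kappa=N^4\rho^4$. By rounding, we compute a corpus of polynomial size at least $1/\kappa$ in which each string $s$ of length at most 3 has frequency $(1+O(\kappa))R(s)$.

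The teacher has loss $O(\kappa)$, and hence so does every near-optimal RNN $\tilde R$. Apply (1), for both networks, to the events "the output is $s$" and "the output begins with $s$". This shows that after every prefix of length at most 2, all log-probabilities of the two networks agree up to $\approx$. We normalize $\tilde R$ so that the letter $0$ has logit 0.

*Training recovers the states.* Let $\tilde h(x)$ be the state of $\tilde R$, and let $y(x)$ list its logits for $e_1,\dots,e_N$, divided by $\mu$. Then $y$ is an affine function of $\tilde h$, and $y(x)\approx h(x)$ for $|x|\le2$. Since $y(e_j)-y(0)\approx e_j$, this affine function is invertible. After rescaling the neurons we may write
$$\tilde h_i=\alpha_i\cdot y+\beta_i,\qquad \max_j|\alpha_{ij}|=1.$$
For every probe $a$ and pattern $[S]$,
$$0\le\tilde h_i(a[S])\approx\beta_i+\sum_{j\in S}\alpha_{ij}(W_ja+B).\tag{2}$$
Define the vector $w_i$ by $w_i(k)=(\tilde W\tilde h(e_k)-\tilde W\tilde h(0))_i$. If neuron $i$ is positive after $a[S]$ for all probes $a$, then the unknown bias cancels in differences, and
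$$w_i\approx\sum_{j\in S}\alpha_{ij}W_j.\tag{3}$$

First, $\beta_i\approx0$. Otherwise (2) and (3) with $S=\emptyset$ give $w_i\approx0$. Since $\sigma$ is 1-Lipschitz, $\tilde h_i(a[S])$ is then almost independent of $a$ for every $S$. Taking $S=\{j\}$ and $a\in\{0,e_{n_1}\}$ gives $\alpha_{ij}\approx0$ for all $j$, a contradiction.

Second, (2) with singletons now shows that no $\alpha_{ij}$ is negative beyond the error. So $\alpha_{ij}=1$ for some $j=j(i)$. If another coefficient $\alpha_{ik}$ were not $\approx0$, then (3) would apply to both $\{j\}$ and $\{k\}$ and give $W_j\approx\alpha_{ik}W_k$. Column $n_1$ would force $\alpha_{ik}\approx1$, so $W_j\approx W_k$, which is false. Thus $\tilde h_i(x)\approx h_{j(i)}(x)$ for $|x|\le2$.

Third, $j(\cdot)$ is a permutation. Suppose it misses $k$. Let $S$ be the set of all neurons and $S'=S\setminus\{k\}$. All neurons of $\tilde R$ are then positive after both $a[S]$ and $a[S']$. So $\tilde h(a[S])-\tilde h(a[S'])$ does not depend on the probe $a$, and neither does the corresponding difference of $y$. But for the teacher this difference is $(W_ka+B)e_k$, whose $k$-th entry changes by 1 between $a=0$ and $a=e_{n_1}$.

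After permuting the neurons, we therefore have $\tilde h(x)\approx h(x)$ for $|x|\le2$.

*Training recovers the weights.* Since $\tilde h(e_k)-\tilde h(0)\approx e_k$ and $w_i\approx W_i$, we get $\tilde W\approx W$. The same $N+1$ states determine the prediction weights. After $2Be_{n_1}$ followed by any letter, all neurons are positive, which determines the bias of that letter. So, after normalization, every near-optimal RNN agrees with the teacher up to $\approx$ in all parameters. In particular these RNNs lie in a compact set, which proves claim 1.

*The behavior of the trained RNN.* Suppose neither of the first two letters is $\mathsf{go}$. The state then has entries $O(N)$, and all biases are at most about $-A/2$. So the state is 0 from the third letter on, and the stopping probability is a positive constant.

Otherwise, consider the state just after the first $\mathsf{go}$. It is $(A/2)e_{\mathsf{start}}$ plus a remainder. The contribution of the remainder to the next step, together with the next bias, is a disturbance of size at most $3A$, as is every later bias. Theorem 4 applies, scaled by $3A$, with $c=3CA$. The modified columns have no further effect, because their neurons stay at 0. This holds whichever letters follow.

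If $M$ halts, the stopping probability on these prefixes tends to 1 uniformly. Together with the first case, this shows that $\tilde R$ is consistent. If $M$ does not halt, the stopping probability $t$ steps after $\mathsf{go}$ is $O(\rho^{-1}\exp(-\mu2^{t}/2))$ on all such prefixes. This is summable, so with positive probability $\tilde R$ never stops. ∎

The proof needs the frequencies only up to a factor $1+O(\kappa)$. By Hoeffding's inequality, Theorem 6 therefore also holds with high probability for an independent sample from the teacher conditioned on length at most 3, once the sample size exceeds a polynomial in $N$. More data from this source does not help.

## 6 Conclusion

We proved the following for single-layer ReLU RNNs.

1. Global maximum-likelihood training can lose almost all probability mass, even with one neuron.
2. Turing machines can be simulated with polynomial slowdown under fixed errors of constant size in all weights.
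3. A polynomial-size corpus of short strings can force every near-optimal RNN to simulate a given Turing machine. Consistency after training is therefore undecidable.

A guarantee of consistency must thus come from the architecture or from further assumptions on the data.

Our results have limits. The corpora are chosen for a given number of neurons, and we do not claim that gradient descent reaches the optimum from a random start. The simulation needs unbounded activations and weight errors that are fixed in time, and its constants are very large. It remains open whether Theorem 6 has an analogue for training with weight decay and no bound on the number of neurons.

## Appendix: Proof of Theorem 4

We build one fixed program that reads $M$ from a tape. Constants may depend on the program, but never on the tape.

### A. Programs and errors

A $2\times2$ matrix acts on vectors $(1,z)^T$ and so defines a fractional linear map of $z$. We identify matrices that differ by a positive factor. A *contraction* is an invertible matrix that sends each $(1,z)$ with $|z|\le3/2$ to a positive multiple of some $(1,z')$ with $|z'|<1$.

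Put $u(z)=z+1/8$ and $v(z)=z/(1+z/8)$. The *stack symbols* are the seven contractions
$$d_0=\tfrac z4-\tfrac12,\quad d_1=\tfrac z4+\tfrac12,\quad s=\tfrac z2,\quad s_3=\tfrac z3,\quad s_-=-\tfrac z2,\quad su,\quad sv.$$
The symbols $d_0,d_1$ are the *bits*. Two stacks are held in one vector of $\mathbb R^2\otimes\mathbb R^2$. Pushing $a$ multiplies by $a\otimes I$ or $I\otimes a$, and popping multiplies by the inverse. We apply $u$ by pushing $su$ and popping $s$, and likewise for $v$.

A *program* has finitely many lines, each with an $\ell$-bit address and an instruction. It uses a register $m\in\{0,1\}^\ell$ and a head position $i$ on a cyclic read-only binary tape. There are $O(\ell)$ instructions, each with an $\ell$-bit code:

- *Stack instructions* push a symbol, pop a specified non-bit symbol, or pop a bit and return it as the outcome.
- *Tests* return a bit of $m$, the tape bit at $i$, or a bit of the code of the instruction at address $m$.
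- The others act bijectively on $(m,i)$. They flip a bit of $m$, move the head, apply $\mathsf{next}_o^{\pm1}$ to $m$ for $o\in\{0,1\}$, or do nothing ($\mathsf{nop}_0$, $\mathsf{nop}_1$ and $\mathsf{signal}$).

Instructions that return nothing have outcome 0, except that $\mathsf{nop}_1$ has outcome 1. Each line has at most one outgoing and one incoming transition per outcome. Branches are joined through $\mathsf{nop}_0$ and $\mathsf{nop}_1$. The permutation $\mathsf{next}_o$ of $\{0,1\}^\ell$ sends the address of each line to that of its successor under outcome $o$, where there is one.

A *label* $\lambda$ is an instruction with an outcome. It has a $4\times4$ matrix $A_\lambda$, which is $I$ except for stack instructions. It also has an inverse label. Tests and instructions that do nothing are their own inverses.

A *state* is a triple $q=(\tau,m,i)$, where $\tau$ is the address of a line. An *edge* $e:q\to q'$ follows a transition out of $\tau$, with the correct outcome if the instruction is a test. For a bit pop, every existing transition gives an edge. We write $A_e$ for the matrix of its label.

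A *realization* assigns matrices $\theta_e=A_e(I+\xi_e)$ to the edges. After scaling, the *errors* $\xi_e$ are traceless. Let $\|\xi\|=\max_e\|\xi_e\|$ and $X^P=P^{-1}XP$. For a walk $V$ of bounded length with edges $e_1,\dots,e_n$, the product of the realized matrices is
$$\theta(V)=A(V)\big(I+L(V)+O(\|\xi\|^2)\big),\qquad L(V)=\sum_t\xi_{e_t}^{\,A_{e_{t-1}}\cdots A_{e_1}},$$
where $A(V)$ is the exact product.

An error of the form $\xi_e=\gamma_q-\gamma_{q'}^{A_e}$ is a *gauge*. It telescopes along walks, and to first order it only changes coordinates at each state.

### B. Errors that do not depend on the line

In this section $\xi_e$ depends only on the label and on $r=(m,i)$. We call such errors *plain*.

A word of labels is *legal* if, after each prefix, the matrix on each stack is a contraction or the identity. A *loop* is a legal word that has matrix $I$ and restores $r$. We choose loops without looking at $r$, and regard $L$ as a linear function of the unknown errors.

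Identify a traceless $2\times2$ matrix $X$ with the quadratic polynomial $X(z)$ such that $I+tX$ moves $z$ by $tX(z)+O(t^2)$. Then $X^g=X(g(z))/g'(z)$. Call $X\mapsto X^g$ a *frame change* if $g$ is a legal word on one stack.

**Lemma 7.**

1. *In the basis $1,z,z^2$, the integer combinations of frame changes are exactly the matrices over $\mathbb Z[1/6]$.*
2. *The map $X\mapsto-X$ is a sum of frame changes.*
3. *There are integers $c_g$, finitely many nonzero, with $\sum c_g=1$ and $\sum c_gX^g=0$ for all traceless $X$.*

*Proof.* (1) The combinations form a ring of matrices over $\mathbb Z[1/6]$. The symbols $s$ and $s_3$ act as $F=\operatorname{diag}(2,1,\frac12)$ and $F'=\operatorname{diag}(3,1,\frac13)$. The ring contains $-(F-2)(2F-1)=\operatorname{diag}(0,1,0)$. Using $F-2$ and $F'-3$, it contains $\operatorname{diag}(0,0,y)$ for $y=3/2$ and $y=8/3$, and hence for all $y\in\mathbb Z[1/6]$. So it contains all three coordinate projections.

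The symbol $su$ sends $z^2$ to $(z+\frac18)^2/2$. The symbol $sv$ sends $1$ to $2(1+\frac z8)^2$ and $z$ to $z(1+\frac z8)$. All nonzero coefficients here are units, so multiplying by projections gives every matrix unit with every coefficient.

(2) The maps $Y$ for which both $Y$ and $-Y$ are sums of frame changes form an ideal. For $p\in\{s,s_-\}$, the words $pu^4s^4$ and $pu^{-4}s^3(sv)$ are legal. With $w=1+z/8$ they are the four maps $\pm w/4$ and $\pm1/(4w)$. Their frame changes sum to 0, since the signs cancel $1$ and $z^2$, and the inversion cancels $z$. The ideal thus contains a unit and is the whole ring.

(3) The combinations with coefficient sum 0 give an ideal. It contains $F-1$, which has an entry 1, so it contains the identity. Subtract such a representation of the identity from the empty word. ∎

**Lemma 8.** *For every loop $V$ there is a loop $V^-$, made of copies of $V$ and stack labels, with $L(V^-)=-L(V)$.*

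*Proof.* Add the identity to the sum in Lemma 7(2). The result maps every $2\times2$ matrix to a scalar matrix, so its tensor square kills every traceless $4\times4$ matrix. Hence there are legal words $w_1,\dots,w_k$ with $\sum_jX^{w_j}=-X$ for all such $X$.

Let $V^\dagger$ execute $w_j,V,w_j^{-1}$ for each $j$ in turn. Let $V_0$ be the same word with $V$ omitted. Then $L(V^\dagger)=L(V_0)-L(V)$, so we can take $V^-=(VV_0)^\dagger$. ∎

The next lemma is an integral form of a local rigidity argument in the sense of Weil (1964).

**Lemma 9.** *There are matrices $\gamma(r)=O(\|\xi\|)$, linear in the errors, with the following property. Every label $\lambda$, taking $r$ to $r'$, can be extended by a fixed loop to a word with*
$$L=\gamma(r)-\gamma(r')^{A_\lambda}.$$
*The loop uses only stack labels and $\lambda^{\pm1}$. It comes after $\lambda$ for pops and tests, and before $\lambda$ otherwise.*

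*Proof.* By Lemma 8, the functions $L(V)$ of loops form a group. It is closed under conjugation by legal stack words $w$, because $L(w,V,w^{-1})=L(w,w^{-1})+L(V)^w$. Write $\equiv$ for congruence modulo this group. The loops $(w,w^{-1})$ let us treat inverse words as exact inverses.

*Separating the stacks.* Fix $r$. Let $a$ and $b$ be legal words on stacks 1 and 2, with errors $\xi_a=L(a)$ and $\xi_b=L(b)$. The loop $(a,b,a^{-1},b^{-1})$ gives
$$\xi_a-\xi_a^b\equiv\xi_b-\xi_b^a.$$
With the words of Lemma 7(3) acting on stack $j$, put $\pi_jX=\sum c_gX^g$ and $\gamma_j=\sum c_g\xi_g$. Then $\pi_2$ projects onto the matrices $X\otimes I$, and $\pi_1$ projects onto the matrices $I\otimes X$. On traceless matrices $\pi_1\pi_2=0$. Summing the congruence with weights $c_b$, and then with weights $c_a$, gives
$$\xi_a\equiv\pi_2\xi_a+\gamma_2-\gamma_2^a,\qquad \gamma:=\gamma_1+\pi_1\gamma_2\equiv\gamma_2+\pi_2\gamma_1.\tag{4}$$

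*One stack.* For each symbol $a$, view $\eta_a=\pi_2\xi_a$ as a quadratic polynomial. Extend $\eta$ to all words by $\eta_{gh}=\eta_h+\eta_g^h$, where $h$ is applied first. We claim that $\eta_g\equiv\beta-\beta^g$ for a single $\beta$. By Lemma 7(1), we may compare congruences coefficientwise and divide by 2 and 3.

The following identities of maps hold:
$$su^2=us,\qquad sv=v^2s,\qquad v^{16}u^4=u^2s^2v^8,$$
$$s_3s=ss_3,\quad s_3u^3=us_3,\quad s_-s=ss_-,\quad us_-u^2=s_-,\quad d_1=u^4s^2,\quad u^4d_0=s^2.$$
On each side, the orbit of 0 stays in $[-\frac12,\frac12]$. So for each identity $g=g'$ and large $n$, the word $(s^n,g,g'^{-1},s^{-n})$ is a loop. Hence $\eta_g\equiv\eta_{g'}$.

Subtracting a suitable $\beta-\beta^g$, we may assume $\eta_s=\kappa z$. Write $\eta_u=a_0+a_1z+a_2z^2$. The first identity gives
$$\eta_u(z)+\eta_u(z+\tfrac18)+\kappa(z+\tfrac14)\equiv\kappa z+2\eta_u(z/2).$$
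The coefficients of $z^2$, $z$ and $1$ give in turn $a_2\equiv0$, $a_1\equiv0$ and $\kappa\equiv0$. A further subtraction with $\beta=-8a_0z$ makes $\eta_s\equiv\eta_u\equiv0$.

The second identity gives $\eta_v\equiv(\eta_v+\eta_v^v)^s$. Its constant and linear coefficients show $\eta_v\equiv\nu z^2$ for some $\nu$. The third gives $16\nu(z+\frac12)^2\equiv8\nu z^2$, so $\nu\equiv0$.

For each of $s_3$ and $s_-$, commutation with $s$ gives $\eta\equiv\kappa'z$. The identity involving $u$ then gives $3\kappa'/8\equiv0$ or $\kappa'/4\equiv0$. The last two identities give $\eta_{d_0}\equiv\eta_{d_1}\equiv0$. This proves the claim.

*Pushes and pops.* By (4) and the claim, $\xi_a\equiv\gamma'-\gamma'^a$ for some $\gamma'$. Summing with weights $c_a$ gives $\gamma_1\equiv\gamma'-\pi_1\gamma'$. Conjugation by $a$ fixes the image of $\pi_1$, so $\xi_a\equiv\gamma-\gamma^a$. By the symmetry in (4), the same holds on stack 2.

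So a loop placed before a push corrects it. The error $\xi'$ of popping $a$ satisfies $\xi'^a\equiv\gamma^a-\gamma$, so a loop placed after the pop corrects it.

*Other labels.* The loop $(\lambda,a,\lambda^{-1},a^{-1})$ gives $\xi_\lambda-\xi_\lambda^a\equiv\xi_a(r)-\xi_a(r')$, and likewise on stack 2. Hence $(1-\pi_j)\xi_\lambda\equiv\gamma_j(r)-\gamma_j(r')$. Since $1=(1-\pi_1)+\pi_1(1-\pi_2)$, we get $\xi_\lambda\equiv\gamma(r)-\gamma(r')$. ∎

When we apply Lemma 9, we follow every stack label by $\mathsf{nop}_0$ and treat the pair as one label. In the resulting program, no two consecutive transitions are both stack operations.

### C. Errors that depend polynomially on the address

Consider an edge from $(\tau,m,i)$ to $(\tau',m',i')$ with label $\lambda$ and outcome $o$. We use two classes of errors.

- **Type I:** $\xi_e=f_{\lambda,m,i}(\tau)+g_{\lambda,m,i}(\tau')$, with polynomials of degree at most 10 in the address bits.
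- **Type II:** $\xi_e=f_{\tau,o,i}(m)+g_{\tau,o,i}(m')$, with polynomials of degree at most 5 in the register bits.

The dependence on the subscripts is arbitrary. The next lemma uses the digit-sum construction of Prouhet (1851).

**Lemma 10.** *Suppose that no line has both two incoming and two outgoing transitions, and that no two consecutive transitions are stack operations. Let $\mathsf{top}$ be a line. We can insert closed words of bounded length and assign addresses so that the following holds for all errors of type I. Every walk from $\mathsf{top}$ to $\mathsf{top}$ has the same $L$ as the original walk has under the plain errors $f(0)+g(0)$. It suffices that $\ell$ exceed a constant times the logarithm of the number of lines.*

*Proof.* Split an address into fields $0,\dots,11$. An original line has its name in field 0 and zeros elsewhere. The name of $\mathsf{top}$ is 0.

A *passage* is an incoming transition $\lambda$ and an outgoing transition $\lambda'$ at a line $\tau\ne\mathsf{top}$. Consider the cyclic word $(\lambda,\lambda',\lambda'^{-1},\lambda^{-1})$. At most one of $\lambda,\lambda'$ is a stack operation, so this word is a loop when read either from the start of $\lambda$ or from the end of $\lambda'$. Insert its negative from Lemma 8 at that point. We obtain a cyclic word $Z$, of length $n$ say, with $L(Z)=0$ for all plain errors. Number its vertices by $\mathbb Z_n$, with vertex 0 between $\lambda$ and $\lambda'$.

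If $\tau$ has one incoming transition, call $\lambda'$ the *host* of the passage. Otherwise $\tau$ has one outgoing transition, and the host is $\lambda$. A walk uses the host exactly as often as it makes the passage. After the host, insert $n^{11}-1$ copies of $Z$ on new lines, rotated so as to end with the host's label. Every original line keeps its incoming and outgoing labels. If a transition hosts two passages, insert one block after the other.

For $p\in\mathbb Z_n$ and $d\in\mathbb Z_n^{11}$, define an address $\tau(p,d)$. Field 0 holds the name of $\tau$ if $p=0$, and zeros otherwise. Field $j\ge1$ holds zeros if $d_j=0$, and otherwise a nonzero code for the passage, $p$ and $d_j$. Assign the addresses with $d\ne0$ to the new lines, putting $\tau(p,d)$ at a copy of vertex $p+\sum_jd_j$. All addresses are distinct, and their number is right.

Fix an occurrence of the passage. Charge each term $f$ to the source of its edge and each term $g$ to the target. A line at vertex $k$ then contributes $c_k(\text{its address})$ to $L$, for a polynomial $c_k$ of degree at most 10. The line $\tau$ itself contributes $c_0(\tau)$. Since $L(Z)=0$ for all plain errors, $\sum_kc_k=0$ coefficientwise.

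Every monomial misses one of the fields $1,\dots,11$. Summing first over that digit shows that, for each $p$,
$$\sum_{d}c_{p+\sum_jd_j}(\tau(p,d))=0.$$
The terms with $d=0$ sum to $c_0(\tau)+\sum_{p\ne0}c_p(0)=c_0(\tau)-c_0(0)$. So the new lines contribute $c_0(0)-c_0(\tau)$, which turns the contribution of $\tau$ into that of address 0. ∎

We *compile* a program by applying Lemma 9 and then Lemma 10. The construction has three further properties.

- **(P1)** Every stack matrix reached by a compiled walk arises from one reached by the original walk by applying a contraction or the identity on each stack.
- **(P2)** The replacement of a step visits only values of $(m,i)$ that occur in that step or an adjacent one.
- **(P3)** A compiled walk contains $\mathsf{signal}$ exactly when the original walk does.

### D. The program

The program is the compilation of two parts. The code tests and the permutations $\mathsf{next}_o$ refer to the final, compiled program. This is not circular, because compilation never inspects what they compute.

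**The interpreter.** A state $q=(\tau,m,i)$ is *represented* by the state $(\mathsf{top},\tau,i)$ with the $\ell$ bits of $m$ pushed on stack 1. Let $\Psi_q$ be the matrix of these pushes. From $\mathsf{top}$, the interpreter does the following.

1. It finds the instruction at $\tau$ by code tests.
2. It executes that instruction and branches on the outcome $o$.
   - An instruction on stack 2 is executed directly.
   - For an instruction on stack 1, it moves $m$ to stack 2, executes the instruction, and moves $m$ back.
   - Otherwise it moves $\tau$ from the register to stack 2 and $m$ from stack 1 to the register. It executes the instruction and reverses both moves.
3. It applies $\mathsf{next}_o$ and returns to $\mathsf{top}$.

Strings are moved one bit at a time, and a bit leaving the register is reset to 0. Each bit has its own *segment* of code, which branches on that bit and rejoins. Step 1, the execution itself and step 3 are also segments. All segments begin and end with a nop.

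Every edge $e:q\to q'$ thus yields a walk $[\![e]\!]$ of bounded length between the representations of $q$ and $q'$, and $A([\![e]\!])\Psi_q=\Psi_{q'}A_e$.

**The universal part.** This is a fixed two-stack machine that uses only bits, starts with empty stacks, and never pops an empty stack. It runs in phases $j=1,2,\dots$. In phase $j$ it performs a fixed number of operations called $\mathsf{advance}$. It then runs $2^j$ further steps of a universal machine on the description of $M$ on the tape, and executes $\mathsf{signal}$ if $M$ has halted.

Phase $j$ ends within $2^{O(j)}$ steps. With enough advances per phase, we therefore have:

- **(U1)** The $k$-th advance occurs within $O(2^{k/3})$ steps.
- **(U2)** A signal occurs if and only if $M$ halts. If $M$ halts after $T$ steps, a signal occurs after $O(\log(|M|+T))$ advances.

The register is 0 in this part. An advance pushes $\ell$ zero bits on stack 1, writes the address of an *entry line* into the register, and goes to $\mathsf{top}$. The entry line has a preassigned name and no incoming transition, and the universal part continues from it. So an advance hands the rest of the computation to the interpreter.

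We add nops to meet the conditions on lines. The program has $O(\ell^2)$ lines, with a constant independent of $\ell$, both before and after compilation. We fix $\ell$ large enough for Lemma 10.

Interpretation turns a realization $\theta$ into the realization $\Psi_{q'}^{-1}\theta([\![e]\!])\Psi_q$. Its error is $\mathcal T\xi+O(\|\xi\|^2)$, where $(\mathcal T\xi)_e=L([\![e]\!])^{\Psi_q}$.

**Lemma 11.** *For every $\xi$, the error $\mathcal T^3\xi$ is a gauge with $\gamma=O(\|\xi\|)$.*

*Proof.* By telescoping, $\mathcal T$ maps gauges to gauges. By Lemmas 10 and 9, it maps errors of type I to gauges. It remains to show that it maps every error into the sum of types I and II, and maps type II into type I.

Fix the label $\lambda$ of $e$. Split $(\mathcal T\xi)_e$ by segment, by the value of the bit moved in that segment, and by position within the compiled segment. Each term has the form
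$$\chi\cdot\xi_{e^*}^{\,P}.$$
Here $\chi$ is the indicator of the bit value, or 1 if no bit is moved. The line and outcome of the edge $e^*$ are fixed, and its head position depends only on $\lambda$ and $i$. We give nonexistent edges the error 0.

The matrix $P$ is a tensor product of the matrices of two bit strings of fixed lengths, multiplied on both sides by constant matrices. The matrix of a bit string is triangular with constant diagonal, and both it and its inverse are affine in the bits. So $\chi$ and the conjugation by $P$ together have degree at most 5. The bits involved come from $\tau$ and from one of $m$ and $m'$. In the last segment they come from $m'$ alone.

By (P2), the register contents before and after $e^*$ fall into one of three cases:

- (a) they are $\tau$, with fixed sets of bits zeroed;
- (b) they are $\tau$ or $\tau'$, in the last segment;
- (c) they are functions of $(\lambda,m,i)$.

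Let $\xi$ be arbitrary. In cases (a) and (b), $\xi_{e^*}$ depends only on $(\tau,o,i)$, so the term has type II. In case (c) it depends only on $(\lambda,m,i)$, so the term has type I.

Now let $\xi$ have type II. In case (a) the term has degree at most 10 in $\tau$. In case (b) it is a polynomial in $\tau$ plus a polynomial in $\tau'$, each of degree at most 5. In case (c) it has degree at most 5 in $\tau$. All coefficients depend only on $(\lambda,m,i)$, so the term has type I.

Every sum has boundedly many terms, which gives the bound on $\gamma$. ∎

### E. The infinite run

Let $\theta^0$ be a realization with error $O(\varepsilon)$. Define
$$\theta^{k+1}_e=(\Psi^k_{q'})^{-1}\,\theta^k([\![e]\!])\,\Psi^k_q.$$
Here $\Psi_q^k=\Psi_q$, except that at every third level we take $\Psi_q(I-\gamma_q)$, which removes the gauge of Lemma 11. The errors then satisfy $\|\xi^{3j+3}\|=O(\|\xi^{3j}\|^2)$. Hence, for some $\delta=O(\varepsilon)$,
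$$\|\xi^k\|,\ \|\Psi^k_q-\Psi_q\|\ \le\ \delta_k:=\delta^{2^{\lfloor k/3\rfloor}}.$$

Cut the run of the universal part after each advance, and let $D_0,D_1,\dots$ be the compiled pieces. The walk $D_k$ starts in a state $q_k$ and ends in the representation of $q_{k+1}$. So
$$\Omega_k=D_k\ [\![D_{k+1}]\!]\ [\![[\![D_{k+2}]\!]]\!]\cdots$$
is an infinite walk, and $\Omega_k=D_k[\![\Omega_{k+1}]\!]$. The network will follow $\Omega_0$.

For $1\le\varrho\le3/2$, let $K_\varrho$ be the cone spanned by the four vectors $(1,\pm\varrho)\otimes(1,\pm\varrho)$. A contraction on either stack preserves $K_\varrho$. The generators of $K_\varrho$ have coordinates at least a constant times $\Delta^2$ in the generators of $K_{\varrho+\Delta}$. So a matrix within $\delta'$ of $I$ maps $K_\varrho$ into $K_{\varrho+O(\sqrt{\delta'})}$. The vector $x^*=(1,0)\otimes(1,0)$ lies in the interior of $K_1$.

**Lemma 12.** *If $\varepsilon$ is small and $x_0$ is close to $x^*$, then $\theta^0(V)x_0\in K_{5/4}$ for every prefix $V$ of $\Omega_0$.*

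*Proof.* Put $x_{k+1}=(\Psi^k_{q_{k+1}})^{-1}\theta^k(D_k)x_k$. The *level-$k$ vectors* are the vectors $\theta^k(V)x_k$ for prefixes $V$ of $\Omega_k$. By the definition of $\theta^{k+1}$, the level-$k$ vector at the start of $[\![e]\!]$ is $\Psi_q^k$ times the level-$(k+1)$ vector before $e$.

First follow $D_0$, then $(\Psi^0_{q_1})^{-1}$, then $D_1$, and so on, each piece at its own level. If the $t$-th step belongs to level $k$, then $t=O(2^{k/3})$ by (U1). Its error is therefore at most $\eta^t$, where $\eta\to0$ as $\varepsilon\to0$.

Let $Y_t$ be the exact product of the first $t$ steps. It is a contraction or the identity on each stack, and its condition number is at most $C_1^t$. The vector after $t$ steps is
$$Y_t\prod_{j=1}^t\big(I+O((C_1\eta)^j)\big)\,x_0,$$
which lies in $Y_tK_1\subseteq K_1$ for small $\varepsilon$. So all level-$k$ vectors along $D_k$ lie in $K_1$.

Now suppose that the level-$(k+1)$ vectors before and after an edge $e$ lie in $K_\varrho$. By (P1), each level-$k$ vector along $[\![e]\!]$ arises from one of them by contractions, followed by a matrix $I+O(\delta_k)$. So it lies in $K_{\varrho+O(\sqrt{\delta_k})}$. Descending to level 0 enlarges $\varrho$ by $O(\sum_k\sqrt{\delta_k})$, which is less than $1/4$ for small $\varepsilon$. ∎

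### F. The network

For each state $q$ take two groups $\mathsf X_q,\mathsf Y_q$ of four neurons, and for each edge $e$ take a group $\mathsf Z_e$ of four neurons. A group holds a vector by its coordinates in the generators of $K_{3/2}$. The neurons $\mathsf{start}$, $\mathsf{halt}$ and the idle neurons are groups of their own. The connections are as follows.

- The neuron $\mathsf{start}$ feeds $x^*$ into $\mathsf X_{q_0}$.
- The vector $x$ in $\mathsf X_q$ is copied into $\mathsf Y_q$.
- If two edges leave $q$, they pop a bit from some stack $j$. Let $\zeta$ be the linear form with $\zeta((1,z_1)\otimes(1,z_2))=z_j$. For each outcome $o$, the group $\mathsf Y_q$ gets an extra *guard* neuron with input $(1-2o)\zeta(x)$.
- For $e:q\to q'$, the group $\mathsf Z_e$ receives $A_ex$ from $\mathsf Y_q$, minus a large constant times the guard of its own outcome, if there is one.
- The group $\mathsf Z_e$ is copied into $\mathsf X_{q'}$, unless $e$ is a signal. In that case its neurons feed $\mathsf{halt}$ with weight 1. The neuron $\mathsf{halt}$ feeds itself with weight 1.

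Whenever these rules do not connect one group to another, or to itself, all weights in that direction are $-1$. We obtain $W^\circ$ by multiplying all weights by a large constant integer $\Gamma$ that clears the denominators. There are $O(|M|)$ states, and we pad with idle neurons up to $N$.

Suppose that only $\mathsf X_q$ is active. Suppose it holds a large vector $x\in K_{5/4}$, and that $A_ex$ is within $O(\varepsilon)\|x\|$ of $K_{5/4}$ for an edge $e:q\to q'$. Then the coordinates of $x$ and $A_ex$ are at least a constant times $\|x\|$.

If $e$ pops the bit $o$, the same bound holds for $(2o-1)\zeta(x)$, because $d_o$ keeps $[-\frac54,\frac54]$ at distance at least $\frac3{16}$ from 0. So the guard of $e$ is off, and the other guard suppresses the competing edge.

The next three steps therefore activate exactly $\mathsf Y_q$, then $\mathsf Z_e$, then $\mathsf X_{q'}$ or $\mathsf{halt}$. Every preactivation has absolute value at least a constant times $\|x\|$, and at most five neurons are active at a time. Hence weight errors of size $\varepsilon$ and disturbances of size 1 change no sign, however large $N$ is.

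For a non-signal edge, the new vector is $\theta^0_ex+O(1)$. Here $\theta_e^0=\Gamma^3A_e(I+O(\varepsilon))$ depends only on $e$ and $W$. For signal edges we set $\theta_e^0=\Gamma^3A_e$. This defines the realization $\theta^0$. For large $\Gamma$, every step at least doubles $\|h_t\|_1$, and $\|(\theta^0_e)^{-1}\|\le1/2$.

We now show by induction that the network follows $\Omega_0$ up to its first signal. Let $x_0$ be the first vector held in $\mathsf X_{q_0}$. Pull all disturbances back to the start, where they form a geometric series. After a prefix $V$, the network then holds
$$\theta^0(V)\,(x_0+O(1)).$$
For $c\ge C$, the vector in parentheses is a positive multiple of a vector close to $x^*$. Lemma 12, applied to $V$ and to $V$ followed by the next edge, gives the hypotheses for that edge. This completes the induction.

By (P3) and (U2), $\Omega_0$ contains a signal exactly when $M$ halts. In that case a signal lies in some $D_k$ with $k=O(\log(|M|+T))$. Each level of interpretation multiplies lengths by at most a constant, so the first signal in $\Omega_0$ comes within $2^{O(k)}=(|M|+T)^{O(1)}$ steps. From then on, $\mathsf{halt}$ grows and suppresses all other neurons. The neuron $\mathsf{start}$ and the idle neurons receive only negative weights and stay at 0. This proves Theorem 4. ∎
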